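\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\Hm}{\mathrm{H}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Sh}{\mathrm{S}}
\newcommand{\T}{\top}
\newcommand{\Zset}{\mathcal{Z}}
\newcommand{\mean}{\mathfrak{m}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{An exact worst-case fault margin for saturated control allocation on identical axes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

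\begin{abstract}
This paper asks how much unknown, constant loss of actuator effectiveness a feedback loop tolerates when a least-norm allocator hands the effort of saturated actuators over to the others. All axes carry the same strictly proper, nominally stable linear loop of order at least two. Tolerance means local stability together with convergence of every solution whose commands remain attainable, for all influence matrices and symmetric saturation levels, of any size. A necessary and sufficient condition is obtained: the loop must be stable under uniform losses, and the ratio of its faulty and nominal characteristic polynomials must be a quotient of two generalized Zames--Falb multipliers. Otherwise a finite set of actuators sustains a nonzero periodic solution. Both conclusions extend to a high-gain family of dynamic allocators with anti-windup. The margin of the double integrator under proportional-derivative control is found in closed form, and is always below $100\%$. For stable passive loops it can be arbitrarily small. In both cases the clipped pseudo-inverse is globally stable under every partial loss.
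\end{abstract}

\section{Introduction}

A control allocator distributes the effort requested by a controller among redundant actuators \cite{JF}. The simplest one applies a pseudo-inverse and clips the result. Better allocators \emph{redistribute}: when an actuator saturates, the others make up for it. This can be done by a quadratic program \cite{PB} or, approximately, by a dynamic allocator acting in the kernel of the influence matrix \cite{Zac}. Alves Lima and Tarbouriech \cite{AT} equip such an allocator with its own anti-windup gain and let the influence matrix be uncertain. They give linear matrix inequalities that suffice for regional stability, and apply them to thrusters that have lost effectiveness. Uncertainty is also treated by adaptation in \cite{TYK} and by robust optimization in \cite{Ten}, and a given allocator is bounded by data-driven integral quadratic constraints in \cite{POP}.

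These works provide designs and sufficient conditions. The setting of \cite{AT} suggests another question: what does redistribution itself cost in robustness? Redistribution cancels the effect of saturation on the nominal model, so one might expect the linear gain margin to carry over as long as the commands are attainable. We show that it does not, and we determine what replaces it.

The natural tools are the Zames--Falb multipliers \cite{ZF}. In several dimensions they apply to gradients of convex functions \cite{SK}, such as the solution of a quadratic program with fixed constraints \cite{HW}. The closest result to ours is due to Kharitenko and Scherer \cite{KS}. They prove that the discrete-time Zames--Falb test is necessary for uniform robust stability once the linear system is repeated on arbitrarily many axes; without repetition the test is not necessary for stability \cite{Kha}. A faulty redistributing allocator falls outside this theory. It composes one gradient with the inverse of another, as in mirror descent under relative smoothness \cite{BBT,DTAB}, and such a map can have nonzero circulation.

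For identical linear axes, constant losses and attainable commands, we obtain: i) a necessary and sufficient condition for tolerance over all influence matrices (Theorem~\ref{th:main}); ii) its counterpart for a high-gain family of the allocators of \cite{AT} (Theorem~\ref{th:dyn}); iii) a closed form for proportional-derivative (PD) control of double integrators (Theorem~\ref{th:pd}); and iv) stable passive loops with arbitrarily small margin (Proposition~\ref{pr:passive}). The idea of realizing a dual certificate by cyclic shifts in a higher dimension comes from \cite{KS}, and projections onto the convex hull of a cycle are used for counterexamples in \cite{GTD}. Here the criterion is a different one, time is continuous, and the destabilizing map must be produced by finitely many saturating actuators.

Section~\ref{sec:pb} states the problem and Section~\ref{sec:prelim} collects three lemmas. The criterion is proved in Section~\ref{sec:main} and evaluated for PD control in Section~\ref{sec:pd}. Section~\ref{sec:ex} gives two examples and Section~\ref{sec:concl} concludes.

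\medskip
\noindent\textbf{Notation.} The Euclidean norm is $|\cdot|$, and $j^2=-1$. For a polynomial $p$ and a signal $f$, $pf$ stands for $p(d/dt)f$. The space $W^{\nu,\infty}$ consists of the functions on $\reals$ whose derivatives of orders $0,\dots,\nu$ are essentially bounded. The space $C_0^2$ consists of the $C^2$ functions vanishing at infinity with their first two derivatives. Constant solutions count as periodic.

\section{Problem formulation}\label{sec:pb}

\subsection{General view}

As in \cite{AT}, the controller requests an effort $y_c\in\reals^{m_c}$ and the allocator outputs $y_f\in\reals^{m_a}$, with $m_a>m_c$. The plant receives
\begin{equation}\label{eq:up}
u_p=\M(\I-\Theta)\sat(y_f),\qquad \Theta=\diag(\theta),\quad \theta\in[0,\rho]^{m_a},\quad 0<\rho<1 .
\end{equation}
The nominal influence matrix $\M$ has full row rank. The losses $\theta_i$ are constant and unknown to the allocator. The map $\sat$ is the projection onto the box $\mathcal U=\{u:|u_i|\le\bar u_i\}$, with $\bar u_i>0$, and $\varphi(y)=\sat(y)-y$. A command is \emph{attainable} if it lies in $\Zset=\M\,\mathcal U$.

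\subsection{Plant and controller description}

\begin{assump}\label{as:1}
Plant and controller together form a minimal realization of $y_c=-L(s)u_p$, with the same scalar $L=n/d$ on every axis. The real polynomials $n,d$ are coprime, $d$ is monic of degree $\nu\ge2$, $\deg n<\nu$, and $d+n$ is Hurwitz.
\end{assump}

This assumption is in force throughout. The characteristic polynomial of one axis under a uniform loss $r$ is
\[
p_r=d+(1-r)n .
\]
We use the realization $dq=-u_p$, $y_c=nq$, with state $x=(q,\dot q,\dots,q^{(\nu-1)})$. Then $p_0q=y_c-u_p$, or in state form $\dot x=\A_0x+\B(y_c-u_p)$, $y_c=\C x$. These matrices act in the same way on every axis, and $\A_r=\A_0+r\B\C$ corresponds to $p_r$.

\subsection{Allocation function description}

We scale the actuators so that the diagonal penalty matrix of \cite{AT} is the identity. In these units let $\M^\dagger=\M^\T(\M\M^\T)^{-1}$, and let the columns of $\N$ be an orthonormal basis of $\ker\M$. With the gains $\mathrm K_f=-\kappa\I$, $\E_f=\kappa\eta\N^\T$ and no controller anti-windup, the allocator of \cite{AT} reads
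\begin{equation}\label{eq:dyn}
\dot x_f=-\kappa\big(x_f-\eta\N^\T\varphi(y_f)\big),\qquad y_f=\N x_f+\M^\dagger y_c .
\end{equation}
For a constant command $v$, its equilibrium output $F_\eta(v)$ minimizes $|y|^2+\eta|\varphi(y)|^2$ subject to $\M y=v$. The choice $\eta=0$, $x_f(0)=0$ gives \emph{clipping}, $y_f=\M^\dagger y_c$. The limit of large gains gives \emph{exact redistribution},
\begin{equation}\label{eq:F}
y_f=F(y_c),\qquad F(v)=\arg\min\{|u|^2:\ \M u=v,\ u\in\mathcal U\},\quad v\in\Zset .
\end{equation}

\subsection{Closed-loop system and problem formulation}

Under \eqref{eq:F} the closed loop is
\begin{equation}\label{eq:cl}
\dot x=\A_0x+\B\M\Theta F(\C x),\qquad \C x\in\Zset .
\end{equation}

\begin{defn}
The loop $L$ \emph{tolerates} $\rho$ if, for all $m_c,m_a,\M,\bar u$ and all $\theta\in[0,\rho]^{m_a}$, the origin of \eqref{eq:cl} is Lyapunov stable and every solution of \eqref{eq:cl} on $[0,\infty)$ tends to it. The \emph{fault margin} $\rho^*$ is the supremum of the tolerated values.
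\end{defn}

Nothing is asserted about solutions whose commands leave $\Zset$. On the other hand, $\varphi(y_f)=0$ along \eqref{eq:cl}. A periodic solution of \eqref{eq:cl} therefore survives any treatment of unattainable commands and any controller anti-windup driven by $\varphi(y_f)$.

Our problem is to characterize tolerance in terms of $L$ alone. To a scalar signal $f$ we always associate
\begin{equation}\label{eq:ab}
\alpha=p_0f,\qquad \beta=-p_\rho f,\qquad\text{so that}\quad \alpha+\beta=\rho\, nf .
\end{equation}

\begin{defn}
A $C^2$ function $g$ is \emph{peaked} if $|g(t)|\le g(0)$ for all $t$ and $g''(0)<0$. It is \emph{sharp} if moreover $|g(t)|<g(0)$ for $t\ne0$ (modulo the period, for periodic functions). A \emph{peak reversal} is a smooth periodic $f$ for which $\alpha$ and $\beta$ are both peaked.
\end{defn}

Thus the filter $p_\rho/p_0$ turns the positive peak of its input into a simultaneous negative peak of its output. For a sinusoid this means that its Nyquist plot meets the negative real axis. The definition extends that test to all periodic waveforms.

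\section{Preliminary results}\label{sec:prelim}

The first two lemmas are standard facts on quadratic programs and penalties.

\begin{lem}\label{lem:F}
The map $F$ is piecewise affine and Lipschitz on $\Zset$, and $F(v)=\M^\dagger v$ near $0$. There is a bounded Borel map $\lambda$ on $\Zset$ with $F(v)=\sat(\M^\T\lambda(v))$.
\end{lem}

\begin{proof}
By the optimality conditions, the graph of $F$ is the image of $\lambda\mapsto(\M\sat(\M^\T\lambda),\sat(\M^\T\lambda))$. This map is affine on each of finitely many polyhedra covering $\reals^{m_c}$. Being bounded, it is constant along their recession directions. Hence the graph is a finite union of polytopes and is the image of a compact set. The first fact and the convexity of $\Zset$ give the Lipschitz property. For $\lambda(v)$ take the lexicographically least preimage in that compact set. Near $0$ the box constraint is inactive.
\end{proof}

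\begin{lem}\label{lem:gain}
If $y_c$ is $\ell$-Lipschitz in time, then \eqref{eq:dyn} satisfies
\begin{equation}\label{eq:track}
|y_f(t)-F_\eta(y_c(t))|\le e^{-\kappa t}|y_f(0)-F_\eta(y_c(0))|+\eta\|\M^\dagger\|\ell/\kappa .
\end{equation}
Moreover $|F_\eta|\le|\bar u|$ on $\Zset$, and $F_\eta\to F$ uniformly on $\Zset$ as $\eta\to\infty$. On $\frac12\Zset$ the convergence is also uniform over compact sets of matrices $\M$ of full row rank, and $F$ is jointly continuous in $(\M,v)$.
\end{lem}

\begin{proof}
The map $x_f\mapsto x_f-\eta\N^\T\varphi(\N x_f+\M^\dagger v)$ is strongly monotone with modulus $1$ and is $\eta\|\M^\dagger\|$-Lipschitz in $v$. So its zero moves with speed at most $\eta\|\M^\dagger\|\ell$ and attracts $x_f$ at rate $\kappa$. This is \eqref{eq:track}.

Next, $|F_\eta(v)|^2+\eta|\varphi(F_\eta(v))|^2\le|F(v)|^2\le|\bar u|^2$. If $v_k\to v$ and $\eta_k\to\infty$, every limit point of $F_{\eta_k}(v_k)$ is feasible in \eqref{eq:F} and has norm at most $|F(v)|$, so it equals $F(v)$. Suppose now that $\M_k\to\M$ as well, and that $v=\M u^0$ with $u^0\in\frac12\mathcal U$. The point $(1-\epsilon)F(v)+\epsilon u^0$ is interior to $\mathcal U$, hence a limit of feasible points for $(\M_k,v_k)$. The same argument then applies, to both $F_\eta$ and $F$.
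\end{proof}

The next lemma turns a rough, nonperiodic reversal into a very regular one without changing $\rho$.

\begin{lem}\label{lem:reg}
Let $f\in W^{\nu,\infty}$ and $a,b,c>0$ satisfy $\rho(nf)(0)=a+b$ and, almost everywhere,
\begin{equation}\label{eq:rough}
|\alpha|\le a,\quad|\beta|\le b\ \text{ on }\reals,\qquad \alpha\le a-ct^2,\quad\beta\le b-ct^2\ \text{ near }0 .
\end{equation}
Then there is a smooth compactly supported $f$ for which $\alpha$ and $\beta$ are sharp. There is also a trigonometric polynomial $f$ with this property.
\end{lem}

\begin{proof}
The polynomials $p_0,p_\rho$ are coprime and of degree $\nu\ge2$. So $p_0,sp_0,p_\rho,sp_\rho$ are linearly independent, and
\begin{equation}\label{eq:jets}
\alpha(0),\ \alpha'(0),\ \beta(0),\ \beta'(0)\ \text{ can be prescribed through the derivatives of $f$ at }0 .
\end{equation}

\emph{Smoothing at the peak.} The function $\sigma=a+b-\rho\,nf=(a-\alpha)+(b-\beta)$ is Lipschitz, nonnegative and zero at $0$. Thus $a-\alpha=O(|t|)$. Since $\sigma'$ is a multiple of $\alpha$ plus a Lipschitz function, $\sigma'=c_1+O(|t|)$, and $\sigma\ge0$ forces $c_1=0$. Hence $a-\alpha$ and $b-\beta$ are $O(t^2)$.

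Fix an interval $I$ around $0$ on which the local bounds in \eqref{eq:rough} hold, $\alpha\ge a/2$ and $\beta\ge b/2$. Let $\chi$ be a smooth cutoff supported in $I$ and equal to $1$ near $0$. Solve
\[
p_0g=(a-ct^2-\alpha)\mathbf 1_{[-\epsilon,\epsilon]}
\]
with zero initial data at $0$. On $I$ we have $g^{(k)}=O(\min(|t|,\epsilon)^3)$ for $k<\nu$. Replace $f$ by $f+\chi g$. On $[-\epsilon,\epsilon]$ the new signals satisfy $\alpha=a-ct^2$ and
\[
\beta=b-\sigma+ct^2+O(|t|^3)\le b-ct^2+O(|t|^3).
\]
On the rest of $I$ both change by $O(\epsilon^3)$. For small $\epsilon$ the hypotheses therefore persist with $c/2$, and $f$ is now smooth near $0$.

\emph{Isolating the peak.} Take an open interval $I'\ni0$ such that, near its closure, $f$ is smooth, $\alpha,\beta>0$ and $\alpha'',\beta''<0$. By \eqref{eq:jets}, a small smooth perturbation supported in $I'$ raises $\alpha(0)$ and $\beta(0)$ and keeps $\alpha'(0)=\beta'(0)=0$. Each signal is then positive and strictly concave on $I'$, and its modulus outside $I'$ stays below its value at $0$ by a fixed amount.

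\emph{Approximation.} These strict inequalities survive multiplication of $f$ by a cutoff $\chi(t/R)$, whose Leibniz errors are $O(1/R)$, and then mollification. A small compactly supported correction, given by \eqref{eq:jets}, restores $\alpha'(0)=\beta'(0)=0$. This proves the first claim. For the second, periodize with a long period, truncate the Fourier series, and correct the two derivatives again within a fixed two-dimensional space of trigonometric polynomials.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Exact redistribution}

Call \emph{multiplier} a bounded linear functional $Z$ on $C_0^2$ such that $Z(g)\ge0$ whenever $g(0)=\|g\|_\infty$. It can be written $Z(g)=\sum_{k=0}^2\int g^{(k)}d\mu_k$ with finite measures $\mu_k$, and its frequency response is $\hat Z(j\omega)=\sum_k(j\omega)^k\int e^{j\omega t}d\mu_k(t)$. This cone contains the Zames--Falb multipliers $1-\hat h(j\omega)$ with $\|h\|_{L_1(\reals)}\le1$, the Popov terms $\pm j\omega$, and $\omega^2$.

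\begin{theorem}\label{th:main}
Under Assumption~\ref{as:1}, the following are equivalent for $0<\rho<1$.
\begin{enumerate}
\item $L$ tolerates $\rho$.
\item $p_r$ is Hurwitz for all $r\in[0,\rho]$, and there is no peak reversal.
\item $p_r$ is Hurwitz for all $r\in[0,\rho]$, and there are nonzero multipliers $Z_1,Z_2$ with
\begin{equation}\label{eq:quot}
\hat Z_1(j\omega)\,p_0(j\omega)=\hat Z_2(j\omega)\,p_\rho(j\omega)\qquad\text{for all }\omega\in\reals .
\end{equation}
\end{enumerate}
If they fail, then for some $\M,\bar u,\theta$ system \eqref{eq:cl} has a nonzero periodic solution with commands in $\frac12\Zset$.
\end{theorem}

\begin{proof}[Proof that 2 implies 1]
The matrix $\M\Theta\M^\dagger$ is similar to a symmetric matrix with spectrum in $[0,\rho]$. Near the origin, \eqref{eq:cl} thus splits into linear axes with polynomials $p_r$, and it is locally exponentially stable.

Consider a solution on $[0,\infty)$, and put $u=F(y_c)$, $\lambda(t)=\lambda(y_c(t))$ and $g=\M^\T\lambda$. Then
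\[
p_0q=\M\Theta u,\qquad -p_\rho q=\M(\rho\I-\Theta)u .
\]
Since $u$ is bounded and $F$ is Lipschitz, $q,\dots,q^{(\nu)}$ are bounded and Lipschitz. Let $\mean$ denote the limit of the time averages over $[0,T]$ along a fixed ultrafilter $T\to\infty$. It is a positive, shift-invariant linear functional on bounded measurable signals. Define
\[
f(\tau)=\mean[\lambda(t)^\T q(t+\tau)],\qquad R_i(\tau)=\mean[g_i(t)u_i(t+\tau)] .
\]
We may differentiate under $\mean$. So $f\in W^{\nu,\infty}$, with
\[
\alpha=\sum_i\theta_iR_i,\qquad \beta=\sum_i(\rho-\theta_i)R_i .
\]
As $u=\sat(g)$, we have $(g_i-u_i)(u_i-w)\ge0$ whenever $|w|\le\bar u_i$. Taking $w=\pm u_i(t+\tau)$ and averaging gives
\begin{equation}\label{eq:corr}
R_i(0)\mp R_i(\tau)\ge\tfrac12\,\mean\big[(u_i(t)\mp u_i(t+\tau))^2\big].
\end{equation}
The function $\tau\mapsto\mean[(u_i(t)-u_i(t+\tau))^2]^{1/2}$ is continuous, even and subadditive. Either it vanishes identically, and then $R_i$ is constant, or it is at least $c|\tau|$ near $0$ for some $c>0$. Hence each of $\alpha,\beta$ is either a nonnegative constant or satisfies its part of \eqref{eq:rough}, with $a=\alpha(0)$ and $b=\beta(0)$.

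If neither were constant, Lemma~\ref{lem:reg} would give a peak reversal. So one of them is constant, and then so is $f$, because $p_0$ and $p_\rho$ are Hurwitz. Now $p_0(0)f\ge0$ and $-p_\rho(0)f\ge0$, while $p_0(0),p_\rho(0)>0$. Thus $f=0$ and
\[
0=\alpha(0)+\beta(0)=\rho\sum_iR_i(0)\ge\rho\,\mean[|u|^2].
\]
A quadratic Lyapunov function of $\A_0$ satisfies $\dot V\le-|x|^2+c'|u|^2$, which gives $\mean[|x|^2]=0$. The solution therefore enters every neighborhood of the origin, and it converges by local stability.
\end{proof}

\begin{proof}[Proof that the failure of 2 gives a periodic solution]
If some $p_r$ is not Hurwitz, then by continuity some $p_r$ with $r\le\rho$ has a root $j\omega$. With any $\M$ and $\Theta=r\I$, a small multiple of $\cos\omega t$ on one axis is a solution. So assume that every $p_r$ is Hurwitz and that there is a peak reversal. By Lemma~\ref{lem:reg}, some trigonometric polynomial $f$ of period $P$ has sharp signals $\alpha^*,\beta^*$.

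\emph{Step 1: the axes.} Let $V\ni f$ be the space of real trigonometric polynomials of period $P$ and degree at most $K$, where $K>\nu$, with the mean-square inner product. We use $V$ as a space of efforts, with one axis per basis vector. A prime denotes differentiation of an element of $V$, and a dot the time derivative. The shifts $\Sh_tg=g(\cdot+t)$ are orthogonal. The Dirichlet kernel $e_0\in V$ satisfies $\langle e_0,g\rangle=g(0)$ and $e_0'(0)=0$.

On the space of pairs $(x,\alpha)\in V^\nu\times V$ with $\alpha'(0)=(\C x)'(0)=0$, define
\[
\Lambda(x,\alpha)=\A_0x+\B\alpha-x'\in V^\nu .
\]
The pair formed by $x^*=(f,\dots,f^{(\nu-1)})$ and $\alpha^*$ lies in its kernel. The map $\Lambda$ is onto. Indeed, $\A_0x-x'=z$ is solvable because $\A_0$ has no imaginary eigenvalue. The constraints are then met by adding to $(x,0)$ the pair $((g,\dots,g^{(\nu-1)}),p_0g)$, where $g\in V$ has $(p_0g)'(0)=0$ and $(ng)'(0)=-(\C x)'(0)$.

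With a linear right inverse $\Lambda^+$, set
\[
(x_z,\alpha_z)=(x^*,\alpha^*)+\Lambda^+z,\qquad \gamma_z=\rho\,\C x_z-\alpha_z-\epsilon e_0 .
\]
Both $\alpha_z$ and $\gamma_z$ have zero derivative at $0$, and $\gamma_0=\beta^*-\epsilon e_0$. So we can fix $\epsilon>0$ and a closed ball $\mathcal B\subset V^\nu$ centered at $0$ such that, for all $z\in\mathcal B$, the functions $\alpha_z,\gamma_z$ are sharp and $x_z\ne0$.

\emph{Step 2: the actuators.} Let $J>2K$ be an integer and $h=P/J$. For $g\in V$ and $\xi\in\reals^J$ put $\G_g\xi=\sum_{i=0}^{J-1}\xi_i\Sh_{ih}g$. By exact quadrature, $\Hm=J^{-1/2}\G_{e_0}$ satisfies $\Hm\Hm^\T=\I$. Let the rows of $\E\in\reals^{2^J\times J}$ be all sign vectors multiplied by $2^{-J/2}$. Then $\E^\T\E=\I$ and $\|\E\xi\|_\infty=2^{-J/2}\|\xi\|_1$. Let $\Pi$ be the orthogonal projection onto $Y=\ker\E^\T$.

Take three groups of actuators, $u^1,u^2\in\reals^{2^J}$ and $u^3\in\reals^J$, the effort space $V\oplus Y\oplus Y$, and the surjective map
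\begin{equation}\label{eq:Mz}
\M_zu=\Big(\rho^{-1}\big(J\G_{\alpha_z}\E^\T u^1+J\G_{\gamma_z}\E^\T u^2+\Hm u^3\big),\ \Pi u^1,\ \Pi u^2\Big).
\end{equation}
The first group has loss $\rho$ and the other two have none. The first two groups have bounds $2^{-J/2}/J$. The third has a common bound, which we ignore for now and fix in Step 3.

For a command $(w,0,0)$, the constraints force $u^1=\E\xi/J$ and $u^2=\E\tilde\xi/J$. Eliminating $u^3$ turns \eqref{eq:F} into
\begin{equation}\label{eq:red}
\min_{\|\xi\|_1\le1,\ \|\tilde\xi\|_1\le1}\ |\rho w-\G_{\alpha_z}\xi-\G_{\gamma_z}\tilde\xi|^2+J^{-2}(|\xi|^2+|\tilde\xi|^2).
\end{equation}
Let $\Psi_{J,z}(w)$ be the value of $\G_{\alpha_z}\xi$ at the minimizer. Then $\M_z\Theta u=(\Psi_{J,z}(w),0,0)$. So the solutions of
\begin{equation}\label{eq:redsys}
\dot x=\A_0x+\B\Psi_{J,z}(\C x),\qquad x\in V^\nu,
\end{equation}
solve \eqref{eq:cl} with zero state on the $Y$ axes. The map $\Psi_{J,z}$ is bounded by $|\alpha_z|$. By strong convexity it is Lipschitz in $w$ and continuous in $(z,w)$. By uniqueness of the minimizer it commutes with $\Sh_h$.

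We claim that
\begin{equation}\label{eq:claim}
\Psi_{J,z}(w)-\alpha_z\to0\quad\text{as }J\to\infty\text{ and }w-\C x_z\to0,\text{ uniformly in }z\in\mathcal B .
\end{equation}
Pass to a subsequence along which $z$, $\G_{\alpha_z}\xi$ and $\G_{\gamma_z}\tilde\xi$ converge, and call the limits $z$, $\hat\alpha$ and $\hat\gamma$. Then $\hat\alpha$ and $\hat\gamma$ are convex combinations of signed shifts of $\alpha_z$ and $\gamma_z$, respectively. Comparison with $\xi=\tilde\xi=(1,0,\dots,0)$ in \eqref{eq:red} gives
\[
|\epsilon e_0+(\alpha_z-\hat\alpha)+(\gamma_z-\hat\gamma)|\le\epsilon|e_0| .
\]
Pairing with $e_0$ yields $(\alpha_z-\hat\alpha)(0)+(\gamma_z-\hat\gamma)(0)\le0$. Both terms are nonnegative, so $\hat\alpha(0)=\alpha_z(0)$. Since $\alpha_z$ is sharp, $\hat\alpha=\alpha_z$, which proves \eqref{eq:claim}.

\emph{Step 3: closing the orbit.} Let $x(t)$ solve \eqref{eq:redsys} from $x_z$. On $[0,h]$ it stays within $O(h)$ of $x_z$, uniformly in $z$ and $J$. By \eqref{eq:claim},
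\[
\Gamma_J(z):=\frac{x(h)-\Sh_hx_z}{h}=\Lambda(x_z,\alpha_z)+o(1)=z+o(1)
\]
uniformly on $\mathcal B$. Fix $J$ so large that the continuous map $z\mapsto z-\Gamma_J(z)$ sends $\mathcal B$ into $\frac12\mathcal B$. Brouwer's theorem gives a $z$ with $x(h)=\Sh_hx(0)$. By equivariance, $x(t+h)=\Sh_hx(t)$ for all $t$, so $x$ is nonzero and $P$-periodic.

The commands $\C x(t)$, for $t\in[0,h]$ and $z\in\mathcal B$, lie in a fixed ball of $V$ centered at $0$, and so do their shifts. Choose the bound of the third group so large that, for every $z\in\mathcal B$, it is inactive on this ball and the ball lies in $\frac14\Zset$. This completes the construction, and shows that 1 implies 2.
\end{proof}

\begin{proof}[Proof that 2 and 3 are equivalent]
The sharp functions form an open convex cone $\mathcal O$ in $X=\{g\in C_0^2:g'(0)=0\}$. Its closure consists of all $g$ with $g(0)=\|g\|_\infty$. Let $\mathcal S$ be the space of pairs \eqref{eq:ab} with $f$ smooth and compactly supported. By Lemma~\ref{lem:reg}, a peak reversal exists if and only if $\mathcal S$ meets $\mathcal O\times\mathcal O$. By Fourier transformation, \eqref{eq:quot} says that $Z_1(\alpha)+Z_2(\beta)$ vanishes on $\mathcal S$.

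If there is no reversal, the Hahn--Banach theorem gives a bounded functional on $X\times X$ that is positive on $\mathcal O\times\mathcal O$ and zero on $\mathcal S\cap(X\times X)$. By \eqref{eq:jets}, $X\times X$ has a two-dimensional complement in $C_0^2\times C_0^2$ that is contained in $\mathcal S$. Extend the functional by zero on this complement. Its two components are multipliers satisfying \eqref{eq:quot}. One of them is nonzero, hence both are.

Conversely, nonzero multipliers satisfying \eqref{eq:quot} cannot both vanish on $X$, for then both responses would be multiples of $j\omega$ and $p_0,p_\rho$ would be proportional. So $Z_1(\alpha)+Z_2(\beta)$ is strictly positive on the open set $\mathcal O\times\mathcal O$, which therefore misses $\mathcal S$.
\end{proof}

\begin{remark}
For gradient nonlinearities with slopes in $[1-\rho,1]$, the Zames--Falb test only asks one multiplier to correct the \emph{phase} of $p_\rho/p_0$. Condition \eqref{eq:quot} also constrains its \emph{magnitude}. Since $p_\rho/p_0=1-\rho L/(1+L)$, the choice $\hat Z_2=1$ recovers the sufficient condition that the impulse response of $\rho L/(1+L)$ have $L_1$ norm below one.
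\end{remark}

\subsection{Dynamic allocation}

\begin{theorem}\label{th:dyn}
Under Assumption~\ref{as:1}, close the loop with \eqref{eq:up} and \eqref{eq:dyn}, where $\kappa\ge\eta^2$.
\begin{enumerate}
\item If $L$ tolerates $\rho$, then for every $\M,\bar u$ and $\theta\in[0,\rho]^{m_a}$ there is $\eta_0$ such that, for $\eta\ge\eta_0$, the origin is stable and every solution whose commands remain attainable tends to it.
\item Otherwise there are $\bar u$, $\theta\in[0,\rho]^{m_a}$, a compact set of influence matrices of fixed size, and $\eta_0$ with the following property. For all such gains with $\eta\ge\eta_0$, some matrix in the set yields a nonzero periodic solution with commands in $\frac12\Zset$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item 1.} Without saturation the loop is
\[
\dot x_f=-\kappa x_f,\qquad \dot x=(\A_0+\B\M\Theta\M^\dagger\C)x+\B\M\Theta\N x_f .
\]
So the origin is stable and attracts a ball that does not depend on the gains. Suppose that there are nonconvergent solutions with attainable commands for a sequence $\eta_k\to\infty$. Their signals $u_p$ and $y_c$ are uniformly bounded. By observability, so are $x$ and $\dot x$. By Lemma~\ref{lem:gain}, after discarding an initial interval of each solution, $\sup_t|y_f-F(y_c)|\to0$. A subsequence of the states $x$ then converges locally uniformly to a solution of \eqref{eq:cl}, which tends to $0$. For large $k$, the state $(x,x_f)=(x,\N^\T y_f)$ therefore enters the attracted ball, a contradiction.

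\emph{Item 2.} If some $p_r$ is not Hurwitz, the unsaturated solution found above works with $x_f=0$. Otherwise take the matrices $\M_z$, $z\in\mathcal B$, and the bounds fixed in Step 3. The cyclic shift of $\reals^J$ permutes the rows of $\E$. It thus induces a permutation $\mathrm Q$ of the actuators within each group, with $\mathrm Q^J=\I$ and
\[
\M_z\mathrm Q=\diag(\Sh_h,\Sh_Y)\M_z ,
\]
where $\Sh_Y$ is orthogonal on $Y\oplus Y$. This is a symmetry of the loop with \eqref{eq:dyn}.

Write $x$ and $x_Y$ for the states on $V$ and on $Y\oplus Y$. In \eqref{eq:cl} we have $\dot x_Y=\A_Yx_Y$, with $\A_Y=\diag(\A_\rho,\A_0)$. This matrix is Hurwitz and commutes with $\Sh_Y$, so $\Sh_Y-e^{h\A_Y}$ is invertible. For $z\in\mathcal B$, $|z_Y|\le\epsilon'$ and $o\in\reals^{m_a}$ with $|o|\le2|\bar u|$, start the dynamic loop with matrix $\M_z$ from $x=x_z$, $x_Y=z_Y$, $\N x_f=\N\N^\T o$. Consider the continuous map
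\[
(z,z_Y,o)\mapsto\Big(z-\frac{x(h)-\Sh_hx_z}{h},\ \ (\Sh_Y-e^{h\A_Y})^{-1}\big(x_Y(h)-e^{h\A_Y}z_Y\big),\ \ \mathrm Q^{-1}\N x_f(h)\Big).
\]
Fix $\epsilon'$ so small that the solutions of \eqref{eq:cl} from $(x_z,z_Y)$ have commands in $\frac13\Zset$ on $[0,h]$ and give a first component in $\frac34\mathcal B$.

As $\eta\to\infty$, the states $(x,x_Y)$ of the dynamic loop converge to those solutions, uniformly in all the data. Indeed, they are equi-Lipschitz because $u_p$ is bounded. By Lemma~\ref{lem:gain}, any limit solves \eqref{eq:cl} while its command is interior to $\frac12\Zset$, and solutions of \eqref{eq:cl} are unique by Lemma~\ref{lem:F}.

For large $\eta$ the first component therefore lies in $\mathcal B$, the second tends to $0$, and the third has norm at most $|y_f(h)|\le|\bar u|+o(1)$. Brouwer's theorem gives a fixed point, at which $o\in\ker\M_z$. The state at time $h$ is then the image of the initial state under the symmetry, so the solution is $P$-periodic.
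\end{proof}

\section{Computation of the margin}\label{sec:pd}

The satellite model of \cite{AT} is a double integrator. With PD control on each axis, and after scaling time,
\begin{equation}\label{eq:pd}
L(s)=\frac{2\zeta s+1}{s^2},\qquad\zeta>0 .
\end{equation}
Define the increasing function $\psi$ on $(0,\infty)$ by $\psi(\cos t)=t\cot t$ for $0<t<\pi/2$, $\psi(1)=1$, and $\psi(\cosh t)=t\coth t$ for $t>0$. Put $\delta=1-\rho$ and
\[
\mu_-=\sqrt\delta\;e^{\psi(\zeta)+\psi(\zeta\sqrt\delta)},\qquad
\mu_+=e^{-\zeta t_2},\qquad t_2=\frac{2\arcsin\zeta}{\sqrt{1-\zeta^2}},
\]
with $t_2=\infty$ and $\mu_+=0$ if $\zeta\ge1$.

\begin{theorem}\label{th:pd}
The loop \eqref{eq:pd} tolerates $\rho\in(0,1)$ if and only if
\begin{equation}\label{eq:pdcond}
\mu_-\ge\rho+\delta\mu_+ .
\end{equation}
In particular, $0<\rho^*<1$ for every $\zeta$, and $\rho^*\sim2\pi\zeta$ as $\zeta\to0$. With clipping, the same loop is globally asymptotically stable for all $\M,\bar u$ and all $\theta\in[0,1)^{m_a}$.
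\end{theorem}

\begin{proof}
All $p_r$ with $r<1$ are Hurwitz. We must show that a peak reversal exists exactly when \eqref{eq:pdcond} fails. With $w=\rho f$, \eqref{eq:ab} gives
\[
p_0w=\rho\alpha,\qquad p_\rho w=-\rho\beta,\qquad nw=\alpha+\beta,\qquad\ddot w=-(\delta\alpha+\beta).
\]

\emph{An extremal arc.} The impulse response $\phi_k$ of $1/(s^2+kn)$ reaches its first maximum, $e^{-\psi(\zeta\sqrt k)}/\sqrt k$, at time $\psi(\zeta\sqrt k)/(\zeta k)$. Set
\[
t_1=-\psi(\zeta)/\zeta,\qquad t_0=t_1-\psi(\zeta\sqrt\delta)/(\zeta\delta).
\]
Let $k(t)=\delta$ before $t_1$ and $k(t)=1$ afterwards. Let $\xi$ solve $\ddot\xi+k\,n\xi=0$ with $\xi(t_0)=0$ and $\dot\xi(t_0)=\mu_-$.

On $[t_0,t_1]$ we have $\xi=\mu_-\phi_\delta(t-t_0)$, and $\dot\xi$ decreases to $0$. After $t_1$ we have $\dot\xi=-e^{\psi(\zeta)}\phi_1(t-t_1)$. Hence $\dot\xi(0)=-1$, $\ddot\xi(0)=0$ and $\xi(0)=2\zeta$. If $\zeta=\sin\vartheta<1$, then for $t\ge t_1$
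\[
\xi=e^{-\zeta t}\sin(2\vartheta-t\cos\vartheta)/\cos\vartheta .
\]
In all cases $\xi>0$ on $(t_0,t_2)$, $\xi(t_2)=0$ and $\dot\xi(t_2)=-\mu_+$. On $[t_1,t_2]$, $\dot\xi$ takes values in $[-1,0]$ and has a unique, nondegenerate minimum at $0$. The function $y=-\dot\xi/k-2\zeta\xi$ is $C^1$ and satisfies
\[
\dot y=\xi,\quad\ddot y+k\,ny=0,\quad y(t_0)=-\mu_-/\delta,\quad y(0)=1-4\zeta^2,\quad y(t_2)=\mu_+ .
\]

\emph{A reversal violates \eqref{eq:pdcond}.} Normalize the peaks $a=\alpha(0)$ and $b=\beta(0)$ by $\delta a+b=1$. We first show that
\begin{equation}\label{eq:wbound}
|w|\le\rho a+\mu_+ .
\end{equation}
For $\zeta\ge1$ this holds because $\phi_1\ge0$ has integral one. For $\zeta<1$, apply variation of constants on $[t-t_2,t]$ to $p_0(w-\rho a)\le0$. Since $\phi_1\ge0$ on $[0,t_2]$, the value $w(t)-\rho a$ is at most the free response, which equals
\[
\mu_+\big((nw)(t-t_2)-\rho a\big)\le\mu_+(a+b-\rho a)=\mu_+ .
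\]
The same argument applies to $-w$.

At the peak, $\ddot w(0)=-1$, $(nw)(0)=a+b$ and $(nw)'(0)=0$. So $w$ and $\rho a+y$ have the same value and derivative at $0$. Define the $C^1$ function
\[
\bar w=\rho a+y\ \text{ on }[t_1,0],\qquad
\bar w=\frac{\rho b}\delta+y+\Big(\rho a-\frac{\rho b}\delta\Big)\frac{\xi}{\xi(t_1)}\ \text{ on }[t_0,t_1],
\]
and let $g=w-\bar w$. Then $\ddot g+k\,ng$ equals $\rho(\alpha-a)$ on $(t_1,0)$ and $-\rho(\beta+b)$ on $(t_0,t_1)$. It is nonpositive, and negative just before $0$. The Wronskian $W=\dot g\xi-g\dot\xi$ satisfies
\[
\dot W+2\zeta kW=\xi(\ddot g+k\,ng),\qquad W(0)=0 .
\]
Hence $W(t_0)=-\mu_-g(t_0)>0$, that is, $w(t_0)<(\rho b-\mu_-)/\delta$. With \eqref{eq:wbound} this gives $\mu_-<\rho+\delta\mu_+$.

\emph{A violation gives a reversal.} Assume $\mu_-<\rho+\delta\mu_+$, so that $\mu_\pm<1$. Choose $a$ with $2\delta a$ slightly below $1$, so that $\mu_\pm<2\delta a$ and $\mu_-<2\delta a\rho+\delta\mu_+$. Let $b=1-\delta a>\delta a$, and take $w=\rho a+y$ on $[t_0,t_2]$. Then
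\[
(\alpha,\beta)=(a-\dot\xi/\delta,\,-\delta a)\ \text{ on }[t_0,t_1],\qquad(\alpha,\beta)=(a,\,-\dot\xi-\delta a)\ \text{ on }[t_1,t_2].
\]
So $|\alpha|\le a$, and $|\beta|$ reaches $b$ only at $0$. The arc starts at $w_0=\rho a-\mu_-/\delta$ and ends at $w_2=\rho a+\mu_+$, both with zero velocity, and $|w_0|<w_2$.

If $\zeta\ge1$, extend $w$ to the past by the constant $w_0$. If $\zeta<1$, extend it to the past by successive copies of the arc scaled by $(w_0/w_2)^i$, $i\ge1$. In this case also extend it beyond $t_2$ by solving $\ddot w+k_*\,nw=0$ with $k_*=2\delta/(1+\delta)$. There $\beta=\delta\alpha$, and $\ddot w^2+k_*\dot w^2$ is nonincreasing, so
\[
(1+\delta)|\alpha|=|nw|\le w_2\le(1+\delta)a .
\]

In both cases $w\in W^{2,\infty}$, $|\alpha|\le a$, and $\alpha=a$ near $0$. Also, $\beta$ has a nondegenerate maximum $b$ at $0$, and $|\beta|$ stays uniformly below $b$ outside any neighborhood of $0$. Let $g$ be the sinusoid with $p_0g=\cos t$. Add $\epsilon g(t-\tau)$ to $f$, where $\tau=O(\epsilon)$ solves $\beta'(\tau)=\epsilon(p_\rho g)'(0)$. For small $\epsilon>0$ both new signals have a nondegenerate global peak at $\tau$. After a shift, Lemma~\ref{lem:reg} gives a peak reversal.

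Condition \eqref{eq:pdcond} reads $\mu_-+\delta(1-\mu_+)\ge1$. As $\delta$ runs from $0$ to $1$, the left side increases from $0$ to a value above $1$. For small $\zeta$ and $\rho$ it equals $1-\rho/2+\pi\zeta+O(\rho^2+\zeta^2)$. The statements on $\rho^*$ follow.

\emph{Clipping.} The axes are identical, so we may change the effort coordinates to get $\M\M^\T=\I$. Then $u_p=\M(\I-\Theta)\sat(\M^\T y_c)=\nabla\Phi(y_c)$, with $\Phi$ convex, positive definite and radially unbounded. The function $\frac12|\dot q|^2+\Phi(y_c)$ has derivative $-2\zeta|u_p|^2$, and LaSalle's principle concludes.
\end{proof}

Solving for equality in \eqref{eq:pdcond} gives the following rounded values.
\[
\begin{array}{c|cccccc}
\zeta&0.05&0.1&0.3&0.5&1/\sqrt2&1\\\hline
\rho^*&0.25&0.42&0.74&0.85&0.90&0.94
\end{array}
\]

\section{Examples}\label{sec:ex}

\subsection{Example 1 - Passive loops}

A stable positive real loop remains stable under every positive gain, and both of its sensitivity functions are bounded by one. Under redistribution these properties guarantee no margin.

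\begin{prop}\label{pr:passive}
For every $\rho\in(0,1)$ there is a stable positive real $L$ satisfying Assumption~\ref{as:1} that does not tolerate $\rho$. With clipping, this loop is globally asymptotically stable for all $\M,\bar u$ and all $\theta\in[0,1)^{m_a}$.
\end{prop}

\begin{proof}
For $K\ge2$ a power of two, the Rudin--Shapiro signs satisfy $|\sum_{k=1}^K\pm e^{jkt}|\le\sqrt{2K}$ \cite{Rud}. Take the real part, shift it and choose its sign so that its largest modulus is its value at $0$, and add $\frac12\cos t$. This gives a peaked function
\[
\alpha=\operatorname{Re}\sum_{k=1}^Kc_ke^{jkt},\qquad |c_k|\ge\tfrac12,\qquad \alpha(0)\le2\sqrt K .
\]

There is a stable real rational $Q$ with $\|Q\|_\infty<1$ and $Q(jk)=1/(4c_k)$ for $0<|k|\le K$, where $c_{-k}=\bar c_k$. To see this, use the variable $z=(1-s)/(1+s)$. Let $z_k$ be the nodes on the unit circle and $\ell_k$ their Lagrange polynomials, and take
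\[
Q=\sum_k\frac{\ell_k(z)}{4c_k}\Big(\frac{1+\bar z_kz}2\Big)^m .
\]
As $m\to\infty$ each term concentrates at its node, so $\|Q\|_\infty\le\frac12+o(1)$. Define $L$ by
\[
\frac1{L(s)}=\frac{1-Q(s)}{1+Q(s)}+s\prod_{k=1}^K\frac{s^2+k^2}{s^2+(k-\frac12)^2}.
\]
The first term has uniformly positive real part in the closed right half-plane. The second is lossless positive real, because its poles and zeros interlace. Thus $L$ is stable, positive real and strictly proper, and it satisfies Assumption~\ref{as:1}.

At $s=jk$ we have $n/p_0=(1+Q)/2=\frac12+1/(8c_k)$. The periodic $f$ with $p_0f=\alpha$ therefore has
\[
\beta=\frac\rho8D-\Big(1-\frac\rho2\Big)\alpha,\qquad D(t)=\sum_{k=1}^K\cos kt .
\]
For $|t|\le\pi$,
\[
D(0)-D(t)\ge\tfrac K{15}\min(1,K^2t^2),\qquad D(0)+D(t)\ge\tfrac K{15}.
\]
Indeed, $|D(t)|\le(K+1)/2$ when $|t|\ge\pi/K$. For smaller $|t|$ we have $1-\cos kt\ge2k^2t^2/\pi^2$, and $\cos kt\ge0$ for $k\le K/2$. By Bernstein's inequality, $\alpha(0)-\alpha(t)\le4\sqrt K\min(1,K^2t^2)$, and also $\alpha(0)+\alpha(t)\le4\sqrt K$. Hence $\beta$ is peaked once $\rho\sqrt K>480$, and Theorem~\ref{th:main} applies.

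For clipping, take $\M\M^\T=\I$ as before. Then $y_c^\T u_p>0$ for $y_c\ne0$. The positive real lemma gives a positive definite quadratic $V$ with $\dot V\le-y_c^\T u_p$. LaSalle's principle and observability conclude.
\end{proof}

\subsection{Example 2 - Two axes and four actuators}

The matrices \eqref{eq:Mz} are large, but the mechanism already appears in the plane.

\begin{prop}
Let the columns of $\M\in\reals^{2\times4}$ be the unit vectors at angles $0^\circ,90^\circ,30^\circ,120^\circ$. Let $\bar u_i=1$ and $\theta=(\rho,\rho,0,0)$. There is $c_0>0$ such that, for every small $\rho>0$ and some $\zeta=c_0\rho+o(\rho)$, system \eqref{eq:cl} with the loop \eqref{eq:pd} has a nonconstant periodic solution.
\end{prop}

\begin{proof}
Let $\Psi=(F_1,F_2)$ and $R=2.2$. The inradius of $\Zset$ is $(3+\sqrt3)/2>R$. We first compute the curl of $\Psi$ on the disc $|v|\le R$. Write $F(v)=\sat(\M^\T\lambda)$. The signed columns $m$ with $m^\T\lambda\ge1$ are consecutive in angular order.

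If there are three or more, take three consecutive ones. The component of $v$ along the middle one is $(3+\sqrt3)/2>R$. If there are exactly two, $60^\circ$ apart, with unit bisector $e$, then $e^\T v=\sqrt3+e^\T\lambda/2\ge4/\sqrt3>R$. So neither case occurs in the disc.

If at most one actuator saturates, the Jacobian of $\Psi$ is $H_1(H_1+H_2)^{-1}$, where $H_i$ is the sum of $mm^\T$ over the free columns of the $i$th pair. One $H_i$ is the identity, so this Jacobian is symmetric. The remaining case, up to quarter turns, has the columns at $0^\circ$ and $30^\circ$ saturated. There $\Psi_1=1$ and $\Psi_2=\sqrt3v_1+v_2+\text{const}$, so the curl is $\sqrt3$. This region has nonempty interior and a vertex at distance $2/\cos15^\circ<R$. By Green's theorem, $\Psi$ has circulation $\Omega>0$ around $|v|=R$.

Identify $\reals^2$ with $\mathbb C$, so that $\Psi(jv)=j\Psi(v)$. Put $\zeta=c\rho$ and $q_\pm=(q\mp j\dot q)/2$. Then
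\[
\dot q_\pm=\pm jq_\pm\mp\tfrac{j\rho}2\big(\Psi(q+2\zeta\dot q)-2c\dot q\big).
\]
Take $q_+(0)=R$, $q_-(0)=\rho b$ and $\tau=\pi/2+\rho\sigma$, with unknowns $(c,\sigma,b)\in\reals^2\times\mathbb C$. As $\rho\to0$, uniformly on bounded sets of unknowns,
\[
\frac{q_+(\tau)-jq_+(0)}{j\rho}\to jR\sigma-\frac{\pi Rc}2+\frac1{2j}\int_0^{\pi/2}e^{-jt}\Psi(Re^{jt})\,dt ,
\]
and $(q_-(\tau)-jq_-(0))/\rho$ tends to $-2jb$ plus an affine function of $c$. The last term in the display has real part $\Omega/(8R)$. The limit is thus an invertible affine map, whose zero has $c=c_0=\Omega/(4\pi R^2)$. By Brouwer's theorem, both expressions vanish at a nearby point when $\rho$ is small. The state then makes a quarter turn in time $\tau$, so the solution has period $4\tau$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For identical linear axes and attainable commands, the worst-case tolerance of least-norm redistribution to constant losses is decided by a Nyquist test over all periodic waveforms, or equivalently by a quotient of two multipliers. The resulting margin can lie far below the linear gain margin. A large anti-windup gain in the allocator can thus destabilize a faulty loop that clipping keeps globally stable. The margin is a worst case over all sizes, and a particular influence matrix may tolerate more. The exact margin for a fixed number of axes, for different dynamics on different axes, and for moderate values of $\eta$ remains open.

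\end{document}
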